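# The Complexity of Optimization under a Stable Restricted Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for minimizing a nonlinear cost, with or without a sparsity constraint, usually compare its largest curvature anywhere with its smallest curvature anywhere. The Stable Restricted Hessian (SRH) condition of Bahmani, Raj, and Boufounos asks only that the two be within a factor $\mu$ at each point separately. Their guarantee covers $\mu\le(1+\sqrt3)/2$. In this paper we determine the deterministic query complexity of the class for all large $\mu$, up to logarithmic factors. Locating a sparse minimizer to relative accuracy $\varepsilon$ takes $\mu^{4/5}\log(1/\varepsilon)$ evaluations of the cost and its gradient. Approximating the unconstrained minimum value to inverse polynomial accuracy takes $\mu^{3/5}$. The upper bounds are attained by a new algorithm, Chord Pursuit. The lower bounds hold for convex costs and rest on the mathematics of maximum overhang. Thus a pointwise condition number permits acceleration, but not at Nesterov's rate $\sqrt\mu$.

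## 1 Introduction

Sparse estimation in nonlinear models leads to cost functions whose curvature changes from place to place. Most analyses assume two constants that bound this curvature from above and below, uniformly over sparse vectors. Their ratio $\kappa$ then governs the algorithm (Jain et al., 2014; Axiotis and Sviridenko, 2021). This ratio can be infinite for very simple costs. An example is $\|x\|_2^4$, whose Hessian has condition number 3 at every nonzero point.

Bahmani, Raj, and Boufounos (2013) proposed a different hypothesis for their GraSP algorithm. Their SRH condition lets both curvature bounds depend on the point and constrains only their ratio $\mu$. They proved linear convergence when $\mu\le(1+\sqrt3)/2$ on vectors with $4s$ nonzero entries, where $s$ is the target sparsity. Their definition raises a basic question: *is a pointwise condition number as useful to an algorithm as a global one?*

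To our knowledge the answer was unknown even without sparsity. The classical theory gives a lower bound of order $\sqrt\mu$, and normalized gradient descent gives an upper bound of order $\mu$. We show that neither is the truth. Up to logarithmic factors, the optimal numbers of queries in high dimension are as follows.

| Accuracy criterion | Global ratio $\kappa$ (classical) | Pointwise ratio $\mu$ (this paper) |
|---|---|---|
| Objective value | $\kappa^{1/2}$ | $\mu^{3/5}$ |
| Distance to the minimizer | $\kappa^{1/2}$ | $\mu^{4/5}$ |

The distance guarantee holds in the sparse setting for every $\mu$, under SRH of order $O(\mu^2s)$. Like the guarantee for GraSP, it requires no convexity outside sparse subspaces, and its error floor is set by the gradient at the target.

### Notation

| Symbol | Description |
|---|---|
| $\Vert x\Vert$, $\langle x\rangle$ | the Euclidean norm, and $(1+\Vert x\Vert^2)^{1/2}$ |
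| $x_s$ | a best $s$-term approximation of $x$ |
| $\mathbb R^{\mathcal K}$, $x\vert_{\mathcal K}$ | the vectors supported on $\mathcal K$, and the projection of $x$ onto them |
| $\mathbb B(x,r)$ | the closed ball of radius $r$ about $x$ |
| $t_+$ | $\max\{t,0\}$ |
| $c$, $C$ | positive absolute constants that may change between occurrences |

### Paper Outline

In §2 we review earlier work. The algorithm and the main theorems are in §3, and §4 gives an example. Open questions are discussed in §5. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 2 Background

### 2.1 Global Curvature Bounds

Without sparsity, the dimension-free complexity of minimizing a function with global condition number $\kappa$ is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ (Nemirovski and Yudin, 1983; Nesterov, 2004). Under restricted global bounds, Jain et al. (2014) showed that hard thresholding converges in $O(\kappa\log(1/\varepsilon))$ iterations if it keeps $O(\kappa^2s)$ entries. Axiotis and Sviridenko (2021) reduced the sparsity to $O(\kappa s)$. Lin et al. (2026) gave conditional evidence that this dependence is optimal. None of these upper bounds applies when only $\mu$ is bounded.

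### 2.2 Beyond Global Bounds

Convex functions whose Hessians have a bounded eigenvalue ratio are known in analysis as quasiuniformly convex. They have been studied for their quasiconformal gradients (Kovalev and Maldonado, 2005) and in elliptic regularity (Guarnotta and Mosconi, 2023). In optimization, conditions such as Hessian stability (Karimireddy et al., 2018) compare the Hessians at different points, which SRH does not do.

One consequence of a pointwise bound is immediate. An average of Hessians also has condition number at most $\mu$. By Kantorovich's inequality, the cosine of the angle between $\nabla f(x)$ and $x-\arg\min f$ is therefore at least $2\sqrt\mu/(1+\mu)$. This gives the $O(\mu\log(1/\varepsilon))$ bound for normalized gradient descent mentioned above.

Our proofs borrow several tools. The algorithm uses level methods (Lemaréchal et al., 1995; Lan, 2015) and the center-of-gravity method. The lower bounds use a resisting oracle and a smoothed maximum of affine functions (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). They also use the comparison of spread with second moment by which Paterson et al. (2009) proved that $n$ stacked blocks overhang a table by at most $O(n^{1/3})$. Proposition 5 adapts that argument.

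## 3 Problem Formulation and the Chord Pursuit Algorithm

We wish to approximate an $s$-sparse minimizer $x^\star$ of $f:\mathbb R^p\to\mathbb R$, where $p\ge3$. An algorithm is given $s$, $\mu$, and a bound $R\ge\|x^\star\|$. A *query* at $x$ returns $f(x)$ and $\nabla f(x)$. We count queries and treat computations that do not involve $f$ as exact.

### 3.1 Algorithm Description

Without a curvature bound, no step length is safe at a single point. A long segment on which $f$ is small does, however, control $f$ nearby. The algorithm therefore moves a whole chord of points toward the minimizer, and each point takes its step under the protection of its two neighbors.

If $\mu$ is below a large absolute constant $\mu_0$, we replace it by $\mu_0$. Let $N$ be the least even integer with $N\ge\mu^{1/5}$, and put
$$\eta=\frac1{2\mu},\qquad \delta=\frac{\sqrt{N/\mu}}{128},\qquad k'=\min\{p,\lceil2^{15}\mu s\rceil\},$$
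$$\mathcal D=\{x:\|x\|\le1,\ \|x\|_1\le\sqrt{2s}\}.$$
Let $\mathcal T_0\subset\mathbb R^{\{1,2\}}$ be an equilateral triangle with center $0$ and circumradius $\eta$.

The algorithm keeps a working set $\mathcal K$ of coordinates. To *take a cut* at $y\in\mathbb R^{\mathcal K}$, it queries $y$, adds to $\mathcal K$ the positions of the $k'$ largest entries of $\nabla f(y)$ in magnitude, and forms
$$g_y=\nabla f(y)|_{\mathcal K},\qquad \ell_y(x)=f(y)+\langle g_y,x-y\rangle .$$

**Algorithm 1 (Chord Pursuit).** Start from $\hat x=0$ and repeat the following steps.

1. **Normalize.** Set $\mathcal K=\operatorname{supp}(\hat x)\cup\{1,2,3\}$. In steps 2–4, $f$ denotes the function $x\mapsto f(\hat x+Rx)$.
2. **Warm start.** Set $x=0$ and do the following $\lceil37/\delta^2\rceil$ times. Take cuts at the vertices of $x+\mathcal T_0$, and let $y$ be a vertex of largest value. If $g_y\ne0$, replace $x$ by the projection of $x-\delta g_y/(4\|g_y\|)$ onto $\frac32\mathcal D$.
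3. **Bracket.** Among the triangles visited, let $\mathcal T$ be one whose largest vertex value $U$ is least. Take a cut at its center $y$ and set $\Lambda=f(y)-5\|g_y\|$.
4. **Descend.** Set $b=\mathrm{Descend}(\mathcal T,U,\Lambda,40N)$.
5. **Prune.** Set $\hat x\leftarrow(\hat x+Rb)_s$ and $R\leftarrow R/2$.

**Descend$(\mathcal T,U,\Lambda,M)$.** Set $l=(U+\Lambda)/2$ and call $\mathrm{Search}(\mathcal T,l)$.

- If it fails, set $\Lambda\leftarrow l$.
- If it returns $(w,\lambda)$ with $\lambda=1$, set $\mathcal T\leftarrow(\mathcal T+w)/2$ and $U\leftarrow U-(U-l)/20$.
- If it returns $(w,\lambda)$ with $\lambda<1$, replace $\mathcal T$ by the convex hull of $w$ and a longest side of $\mathcal T$.

Repeat until the first two cases have occurred $M$ times in total, and return a point of $\mathcal T$.

**Search$(\mathcal T,l)$.** Let $\mathcal P$ be the plane of $\mathcal T$ and $\Pi$ the orthogonal projection onto it. Let $o$ and $\rho$ be the center and radius of the disc inscribed in $\mathcal T$. Choose a unit vector $n\in\mathbb R^{\mathcal K}$ normal to $\mathcal P$. For each sign in turn, initialize
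$$\mathcal C=\{v\in2\mathcal D:\ \pm\langle n,v-o\rangle\ge\eta/2\}$$
and repeat the following steps at most $C_0\log^2(1/\eta)$ times, where $C_0$ is a large absolute constant.

1. Let $r$ be the integer power of two with $r\le\operatorname{dist}(\mathcal C,\mathcal P)<2r$. Write $\mathcal C_r=\{v\in\mathcal C:\operatorname{dist}(v,\mathcal P)\le3r\}$. Abandon this sign if $\mathcal C$ is empty or $\Pi\mathcal C_r$ has zero area.
2. Let $a$ be the centroid of $\Pi\mathcal C_r$, and let $\lambda=\min\{1,60\rho/r\}$.
3. Run Sweep. If it outputs $w$, return $(w,\lambda)$.

Search fails if neither sign produces an output.

**Sweep.** Write $\mathcal F=\{v\in\mathcal C_r:\Pi v=a\}$. This set shrinks whenever $\mathcal C$ does. Let $v$ be its nearest point to $a$. Choose a unit vector $e$ parallel to $\mathcal P$ and orthogonal to $a-o$. Put
$$\alpha=\frac\lambda{N^2},\qquad\theta=\frac{rN}{120\sqrt\mu},\qquad x_j=o+\frac{j\rho}Ne\quad(|j|\le N).$$
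Perform $N^2/2$ rounds. In each round, do the following for every $|j|<N$, with $m=(x_{j-1}+x_{j+1})/2$.

1. Take a cut at $y=(m+\alpha v)/(1+\alpha)$, and intersect $\mathcal C$ with $\{\ell_y\le l\}$. Abort if $\mathcal F$ becomes empty.
2. Replace $v$ by its projection onto $\mathcal F$. If it moved by more than $\theta$, return to step 1.
3. Set $x_j'=(2m+\alpha v)/(2+\alpha)$.

At the end of the round set $x_j\leftarrow x'_j$ for $|j|<N$. After the last round, output $w=x_0$.

### 3.2 The Condition on the Cost Function

**Definition 1** (SRH; Bahmani et al., 2013). Let $f$ be twice continuously differentiable. For $k$-sparse $x$, let $A_k(x)$ and $B_k(x)$ be the maximum and minimum of $\Delta^{\mathrm T}\nabla^2f(x)\Delta$ over unit vectors $\Delta$ with $|\operatorname{supp}x\cup\operatorname{supp}\Delta|\le k$. We say that $f$ has *$\mu$-SRH of order $k$* if $B_k(x)>0$ and $A_k(x)\le\mu B_k(x)$ for all such $x$.

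We call a $C^2$ function *$\mu$-conditioned* on a subspace if its restriction has a positive definite Hessian of condition number at most $\mu$ at every point. SRH of order $k$ implies this on every coordinate subspace of dimension at most $k$. A function that is $\mu$-conditioned on $\mathbb R^p$ has $\mu$-SRH of every order.

### 3.3 Main Theorems

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that $f$ has $\mu$-SRH of order $k=\min\{p,\lceil C\mu^2s\rceil\}$, where $\mu\ge2$, and that $B_k\ge\beta>0$. Then each iteration of Chord Pursuit makes at most $C\mu^{4/5}\log^2\mu$ queries. For every $s$-sparse $x^\star$ with $\|x^\star\|\le R$, the $i$-th estimate is $s$-sparse and satisfies*
$$\|\hat x^{(i)}-x^\star\|\le2^{-i}R+\frac{180}\beta\,\|\nabla f(x^\star)|_{\mathcal I}\|,$$
*where $\mathcal I$ indexes the $k$ largest entries of $\nabla f(x^\star)$ in magnitude. If $\nabla f(x^\star)=0$, the second term is absent and no bound $\beta$ is needed.*

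**Theorem 2.** *Let $\mu$ be sufficiently large, let $0<\varepsilon\le1/4$, and let $p\ge s\ge6\mu^{4/5}\log(1/\varepsilon)$. For every deterministic algorithm that makes at most*
$$c\,\frac{\mu^{4/5}}{\log^{13/5}\mu}\,\log\frac1\varepsilon$$
*queries, there is a $\mu$-conditioned function on $\mathbb R^p$ whose global minimizer is $s$-sparse, has norm at most $R$, and is farther than $\varepsilon R$ from the output.*

For accuracy in objective value we drop the sparsity constraint. Suppose that $f$ has a global minimizer $x^\star$ with $\|x^\star\|\le R$. Call $x$ an *$\varepsilon$-solution* if
$$f(x)-f(x^\star)\le\varepsilon V,\qquad V=\max_{\|y\|\le2R}f(y)-f(x^\star).$$

**Theorem 3.** *Consider such functions that are $\mu$-conditioned on $\mathbb R^p$.*

*(a) For $\varepsilon\le1/2$, an $\varepsilon$-solution can be found deterministically with $C\mu^{3/5}\log^3(1/\varepsilon)$ queries.*

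*(b) If $\mu$ is sufficiently large, $\varepsilon\le c\mu^{-3/10}$, and $p\ge2\mu^{3/5}$, then every deterministic algorithm needs $c\mu^{3/5}/\log^{6/5}\mu$ queries in the worst case.*

**Remark 1.** The exponents can be read off the algorithm. A sweep updates $N^3$ points and repeats $O(\mu/N^2)$ cuts, and these costs balance at $\mu^{3/5}$. Halving the distance takes a warm start of length $O(\mu/N)$ and about $N$ constant-factor reductions of the objective gap. Both cost about $\mu^{4/5}$.

**Remark 2.** Our adversary commits to the germ of $f$ at each query. The lower bounds therefore remain valid if queries also return the Hessian, so they apply to Newton-type methods.

## 4 Example: Regression with a Power Loss

Suppose that measurements arrive in batches $(\mathbf A_i,y_i)$, and consider
$$f(x)=\sum_i\left(\sigma^2+\|\mathbf A_ix-y_i\|^2\right)^{\vartheta/2},\qquad \vartheta>1,\ \sigma>0 .$$
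Exponents near 1 limit the influence of corrupted batches, while large exponents approximate a worst-batch fit. Assume that $b_i\|\Delta\|^2\le\|\mathbf A_i\Delta\|^2\le\kappa_0b_i\|\Delta\|^2$ for all $k$-sparse $\Delta$, with $b_i>0$.

Put $r_i=\mathbf A_ix-y_i$ and $d_i^2=\sigma^2+\|r_i\|^2$. The $i$-th term has Hessian
$$\vartheta d_i^{\vartheta-2}\mathbf A_i^{\mathrm T}\left(I+(\vartheta-2)r_ir_i^{\mathrm T}/d_i^2\right)\mathbf A_i .$$
The eigenvalues of the middle factor lie between $1$ and $\vartheta-1$. Summing over $i$ shows that $f$ has $\mu$-SRH of order $k$ with
$$\mu=\kappa_0\max\{\vartheta-1,\ 1/(\vartheta-1)\}.$$
When $k\ge C\mu^2s$, the query bound of Theorem 1 therefore does not depend on $\sigma$ or on the responses. For $\vartheta\ne2$ the global restricted condition number is infinite, because the curvature scales as $\|x\|^{\vartheta-2}$ along sparse rays.

## 5 Discussion and Conclusion

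A pointwise condition number suffices for accelerated sparse optimization, but it is polynomially weaker than a global one. It also separates accuracy in value from accuracy in position, which have the same exponent in the classical theory.

Three questions remain open. Our lower bounds concern deterministic algorithms, and we do not know whether randomization changes the exponents. We have not tried to minimize the order $O(\mu^2s)$ at which SRH is required. Finally, Chord Pursuit has large constants and expensive auxiliary steps, and a practical method with the same rates would be of interest.

## Appendix A. Iteration Analysis

Propositions 1–4 collect the properties of $f$ that we use. Lemmas 1–3 analyze the three subroutines, and Lemma 4 gives the iteration invariant.

All points constructed by the algorithm lie in the current $\mathbb R^{\mathcal K}$. Indeed, each set onto which it projects is preserved when the coordinates outside $\mathcal K$ are set to zero.

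Throughout, $E$ is a coordinate subspace that contains the final $\mathbb R^{\mathcal K}$, and all balls are taken in $E$. We assume that
$$f\text{ is }\mu\text{-conditioned on }E,\qquad \mathbb B(0,\eta)\subseteq\tfrac12\mathcal D. \tag{1}$$
The query counts below are purely geometric and do not use (1).

**Proposition 1.** *If $m,u,w\in E$ and $\|w\|\ge\sqrt\mu\|u\|$, then*
$$f(m+u)+f(m-u)\le f(m+w)+f(m-w).$$

*Proof.* Let $H$ be the Hessian at $m-w+a(w+u)+b(w-u)$. The right side minus the left side equals
$$\int_0^1\!\!\int_0^1(w+u)^{\mathrm T}H(w-u)\,da\,db .$$
The integrand is $w^{\mathrm T}Hw-u^{\mathrm T}Hu$, which is nonnegative. ∎

**Proposition 2.** *Suppose that $f\ge0$ on $E$ and $f(m\pm w)\le t$. For every integer $1\le j\le\mu$, we have $f\le2^jt$ on $\mathbb B\big(m,\frac14\|w\|\sqrt{j/\mu}\big)$.*

*Proof.* Normalize so that $m=0$ and $\|w\|=1$. Fix a unit vector $n\perp w$ in $E$, and put $\kappa_j=\frac12\sqrt{j/\mu}$. We show by induction on $j\ge0$ that
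$$f(aw+bn)\le2^jt\quad\text{whenever } |a|\le1\text{ and }0\le b\le\kappa_j(1-a^2).$$
The case $j=0$ is convexity.

For the step, let $h=(1-a^2)/(2\sqrt{j+1})$, so that $h\le1-|a|$. Consider the two points of the $j$-th parabola with abscissas $a\pm h$. They are at least $2h$ apart, and their midpoint has height $\kappa_j(1-a^2-h^2)$. By Proposition 1 and $f\ge0$, we have $f\le2^{j+1}t$ at abscissa $a$ and height
$$\kappa_j(1-a^2)+h(\mu^{-1/2}-\kappa_jh).$$
For $j=0$ this height equals $\kappa_1(1-a^2)$. For $j\ge1$ we have $\kappa_jh\le1/(4\sqrt\mu)$, so the second term is at least
$$\frac{3(1-a^2)}{8\sqrt{\mu(j+1)}}\ge(\kappa_{j+1}-\kappa_j)(1-a^2).$$
Convexity on vertical segments completes the induction.

Finally, a vector of norm at most $\kappa_j/2$ is the midpoint of twice its component along $w$ and twice its orthogonal component. The bound holds at both of these points. ∎

The next inequality replaces the usual descent lemma.

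**Proposition 3.** *Let $x_\pm,v,v'\in E$ and $\alpha>0$. Put $m=(x_-+x_+)/2$ and $y=(m+\alpha v)/(1+\alpha)$, and let $\ell$ be the tangent function of $f$ at $y$. If $\alpha\|v'-v\|\le\|x_+-x_-\|/(2\sqrt\mu)$, then*
$$f\left(\frac{x_-+x_++\alpha v'}{2+\alpha}\right)\le\frac{f(x_-)+f(x_+)+\alpha\ell(v')}{2+\alpha}.$$

*Proof.* Put $u=\alpha(v'-v)$. Proposition 1 and $f\ge\ell$ give
$$f(m+u)\le f(x_-)+f(x_+)-\ell(m-u).$$
Adding the identity $(1+\alpha)f(y)=\ell(m)+\alpha\ell(v)$ yields
$$f(m+u)+(1+\alpha)f(y)\le f(x_-)+f(x_+)+\alpha\ell(v').$$
Since $m+u+(1+\alpha)y=x_-+x_++\alpha v'$, the claim follows by convexity. ∎

**Proposition 4.** *Let $x^\circ\in\frac32\mathcal D\cap E$ and $d\ge1/(32\sqrt\mu)$. If $f\le l$ on $\mathbb B(x^\circ,d)$, then every cut satisfies $\ell_y(x^\circ)+\frac d2\|g_y\|\le l$.*

*Proof.* The discarded entries of the gradient have magnitude at most $\|g_y\|/\sqrt{k'}$. Hence
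$$|\langle\nabla f(y)-g_y,x^\circ-y\rangle|\le\frac{\frac32\sqrt{2s}}{\sqrt{2^{15}\mu s}}\|g_y\|\le\frac d2\|g_y\|.$$
(If $k'=p$, nothing is discarded.) Now evaluate the tangent inequality at $x^\circ+dg_y/\|g_y\|$, or at $x^\circ$ if $g_y=0$. ∎

**Lemma 1.** *Sweep makes $O(N^3)$ queries. If it outputs $w$, then $w\in2\mathcal D$ and $\operatorname{dist}(w,\mathcal P)\ge\lambda r/10$. If moreover $f\le U$ on $\mathcal T$ and $l\le U$, then $f(w)\le U-\lambda(U-l)/10$.*

*Proof.* The points $v$ are successive projections onto nested convex sets of diameter at most $6r$. Each projection lowers the squared distance to the final $v$ by at least the square of the step. So at most $(6r/\theta)^2=O(\mu/N^2)=O(N^3)$ steps are longer than $\theta$. There are at most $N^3$ other steps, which proves the count.

Next we bound the spacing of the points. Let $\varphi=2/(2+\alpha)$ and $t_j=\langle x_j-o,e\rangle$. Every $v\in\mathcal F$ has $\langle v-o,e\rangle=0$. A round therefore replaces $t_j$ by $t_j'=\varphi(t_{j-1}+t_{j+1})/2$, while $t_{\pm N}=\pm\rho$ stay fixed.

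Suppose that all consecutive differences are at least $\Delta$ before a round. Then they are at least $\varphi\Delta$ after it. This is clear in the interior. At the right end it follows from $\rho-t'_{N-1}\ge\varphi(t_N-t_{N-2})/2$, and the left end is symmetric. Since $\varphi^{N^2/2}\ge1-\lambda/4\ge1/2$, we always have $\|x_{j+1}-x_{j-1}\|\ge\rho/N$.

We also have $\alpha\theta\le\rho/(2N\sqrt\mu)$, so Proposition 3 applies in step 3. At the new $v\in\mathbb R^{\mathcal K}$ the tangent function equals $\ell_y(v)$, which is at most $l$. Thus
$$f(x_j')\le\frac{f(x_{j-1})+f(x_{j+1})+\alpha l}{2+\alpha}.$$

By induction, each $x_j$ is a convex combination of a point of $\mathcal T$, with weight $1-\omega_j$, and a point of the initial $\mathcal F$, with weight $\omega_j$. Moreover $f(x_j)\le(1-\omega_j)U+\omega_jl$. The weights $\omega_j$ start at zero, remain zero at $j=\pm N$, and obey
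$$1-\omega_j'=\varphi\,(2-\omega_{j-1}-\omega_{j+1})/2 .$$
After $J=N^2/2$ rounds we therefore have $1-\omega_0=\mathbb E\,\varphi^{\min\{J,\tau\}}$, where $\tau$ is the time at which a simple random walk from $0$ first hits $\pm N$. Kolmogorov's inequality gives $\Pr\{\tau\le J\}\le1/2$. Also $\varphi^{-J}\ge1+\lambda/4$. Hence
$$\omega_0\ge(1-\varphi^J)/2\ge\lambda/10 .$$
The claims follow, since $\mathcal T\subseteq\mathcal P\cap2\mathcal D$, $\mathcal F\subseteq2\mathcal D$, and $\operatorname{dist}(\mathcal F,\mathcal P)\ge r$. ∎

**Lemma 2.** *Suppose that, for some $x^\circ\in\frac32\mathcal D\cap E$, every cut is at most $l$ on $\mathbb B(x^\circ,\eta)$. Then Search does not fail.*

*Proof.* Consider a sign with $\pm\langle n,x^\circ-o\rangle\ge0$. By (1), the ball $\mathcal Q=\mathbb B(x^\circ\pm\frac34\eta n,\eta/4)$ stays inside $\mathcal C$. The number $r$ never decreases and lies in $(\eta/4,4]$, so it takes $O(\log(1/\eta))$ values.

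Let $v\in\mathcal C$ be nearest to $\mathcal P$. All points of $\mathcal Q$ are within distance $4$ of $\mathcal P$, so
$$(1-r/4)v+(r/4)\mathcal Q\subseteq\mathcal C_r .$$
The area of $\Pi\mathcal C_r$ therefore lies between $\pi(\eta^2/64)^2$ and $4\pi$.

An abort removes the centroid $a$ from the convex set $\Pi\mathcal C_r$. A convex subset of a planar convex body that misses its centroid has at most $5/9$ of its area (Grünbaum, 1960). Hence there are $O(\log(1/\eta))$ aborts for each value of $r$. If $C_0$ is large enough, some sweep produces an output. ∎

**Lemma 3.** *Started from a translate of $\mathcal T_0$ inside $2\mathcal D$, Descend makes*
$$O\big(N^3(M+\log(1/\eta))\log^2(1/\eta)\big)$$
*queries and returns a point $b\in2\mathcal D$. Suppose that the hypothesis of Lemma 2 holds at a level $l^\circ$, and that initially $f\le U$ on $\mathcal T$ and $\Lambda\le\min\{U,l^\circ\}$. Then, in terms of the initial $U$ and $\Lambda$,*
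$$f(b)\le l^\circ+e^{-M/40}(U-\Lambda).$$

*Proof.* If the longest side of $\mathcal T$ has length $h$, then the area of $\mathcal T$ is at most $3\rho h/2$. When $\lambda<1$, Lemma 1 gives $\operatorname{dist}(w,\mathcal P)\ge6\rho$, so the area at least doubles. Each of the other $M$ calls divides the area by at most $4$. The area starts above $\eta^2$ and never exceeds $4\pi$. Thus Search is called $O(M+\log(1/\eta))$ times, which proves the count.

Lemma 1 and convexity preserve the inequality $f\le U$ on $\mathcal T$. By Lemma 2, Search fails only when $l<l^\circ$, so the inequality $\Lambda\le l^\circ$ is preserved too. Each of the $M$ counted calls multiplies $U-\Lambda$ by $1/2$ or by $39/40$. ∎

**Lemma 4** (Iteration Invariant). *In the normalized coordinates, let $x^\star\in\mathcal D\cap E$. Suppose that $f$ is $\beta$-strongly convex on $E$ and that the projection of $\nabla f(x^\star)$ onto $E$ has norm at most $\nu$. Then step 4 of Algorithm 1 returns a point with*
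$$\|b-x^\star\|\le\max\{1/4,\ 5\nu/\beta\}.$$
*If $\nu=0$, the bound $1/4$ holds without strong convexity.*

*Proof.* Suppose not. Adding a constant to $f$ does not change the points that the algorithm visits, so we may assume that $f(x^\star)=\nu^2/(2\beta)$. Then
$$f(x)\ge\tfrac\beta2\left(\|x-x^\star\|-\nu/\beta\right)^2\quad\text{on }E.$$
Consequently $f\ge0$ on $E$, the value $t=f(b)$ is positive, and $f(x^\star)\le t/16$. If $\nu=0$, these three facts follow from strict convexity after setting $f(x^\star)=0$.

Let $w=(b-x^\star)/8$ and $x^\circ=x^\star+w$. Then $x^\circ\in\frac32\mathcal D$ and $\|w\|>1/32$. Convexity gives $f(x^\circ-w)+f(x^\circ+w)\le3t/8$. By Propositions 1 and 2,
$$f\le3t/8\ \text{ on }\ \mathbb B\big(x^\circ,1/(32\sqrt\mu)\big),\qquad f\le2^Nt\ \text{ on }\ \mathbb B(x^\circ,\delta). \tag{2}$$

Consider a warm-start step with $f(y)>2^Nt$. Proposition 4 gives $\langle g_y,y-x^\circ\rangle>\delta\|g_y\|/2$. Since $\|x-y\|=\eta\le\delta/4$, the step lowers $\|x-x^\circ\|^2$ by at least $\delta^2/16$. Initially this quantity is at most $9/4$, so not all steps are of this kind. Hence $U\le2^Nt$.

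Let $y$ now be the center of $\mathcal T$. The inscribed disc has radius $\eta/2$, so Proposition 1 gives $f\le2U$ on $\mathbb B(y,\eta/(2\sqrt\mu))$. Since $f(y)\ge0$, convexity gives $\|g_y\|\le8\mu^{3/2}U$. Therefore
$$0\le U-\Lambda\le41\mu^{3/2}2^Nt .$$

By (2) and Proposition 4, every cut is at most $l^\circ=3t/8$ on $\mathbb B(x^\circ,\eta)$. In particular, $\Lambda\le\ell_y(x^\circ)\le l^\circ$. Lemma 3 now yields
$$t=f(b)\le\tfrac38t+41\mu^{3/2}(2/e)^Nt .$$
This is false for $\mu\ge\mu_0$. ∎

**Proof of Theorem 1.** The warm start makes $O(\mu/N)$ queries. By Lemma 3, a whole iteration makes $O(\mu^{4/5}\log^2\mu)$ queries. Let $E$ be the coordinate subspace indexed by the final $\mathcal K$ together with $\operatorname{supp}(x^\star)$. For $\mu\ge\mu_0$,
$$\dim E=O(s\mu^{9/5}\log^2\mu)\le\mu^2s .$$
This gives both parts of (1).

Put $R_i=2^{-i}R$ and $\xi=\|\nabla f(x^\star)|_{\mathcal I}\|/\beta$, with $\xi=0$ if the gradient vanishes. Suppose that $\|\hat x^{(i)}-x^\star\|\le R_i$. The normalized target is then $2s$-sparse with norm at most 1, so it lies in $\mathcal D$. Pruning at most doubles the distance to any $s$-sparse vector. Lemma 4, in the original coordinates, therefore gives
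$$\|\hat x^{(i+1)}-x^\star\|\le\max\{R_{i+1},10\xi\}.$$

So the error is at most $R_i$ up to and including the first index $j$ with $R_j<20\xi$, if there is one. In every case, iteration $i+1$ moves the estimate by at most $4R_i$, because $b\in2\mathcal D$ and $\hat x^{(i)}$ is $s$-sparse. All later errors are thus at most $9R_j<180\xi$. ∎

**Proof of Theorem 3(a).** Scale so that $R=1$. Take $s=p$, $\mathcal K=\{1,\dots,p\}$, and $\eta=\varepsilon/4$. Then $\mathcal D$ is the unit ball and the cuts are exact tangents. By convexity, $f\le l^\circ:=f(x^\star)+\varepsilon V/2$ on $\mathbb B(x^\star,\eta)$.

Run Descend from $\mathcal T_0$ with $U=\max_{\mathcal T_0}f$ and $\Lambda=f(0)-\|\nabla f(0)\|\le f(x^\star)$. Since $2\|\nabla f(0)\|\le V$, we have $U-\Lambda\le3V/2$. Apply Lemma 3 with $M=\lceil40\log(3/\varepsilon)\rceil$. ∎

## Appendix B. Construction of Hard Cost Functions

The adversary places the tip of a smoothed cone at each query. Proposition 5 shows that the tips need not sink far, and Proposition 6 provides the smoothing. Lemma 5 builds a block that resists $N^3$ queries. Lemma 6 joins $N$ blocks at geometrically decreasing scales.

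In this appendix $N$ is a sufficiently large integer, $W=N^3$, and $q=\lceil30\log N\rceil$. In particular $2^{-q}\le N^{-20}$.

**Proposition 5.** *Given at most $W$ points $\xi_1,\xi_2,\dots$, there are affine functions $a_j$ such that $a_j$ depends only on $\xi_1,\dots,\xi_j$, its gradient lies in their span, and:*

1. *$a_j(y)\le\|y\|^2$ for all $y$;*
2. *$a_j(\xi_i)+\|\xi_i-\xi_j\|/N\le a_i(\xi_i)$ for $i<j$;*
3. *$a_j(\xi_j)\ge\|\xi_j\|^2-1$ and $\|\nabla a_j-2\xi_j\|\le2$.*

*Proof.* On the span of $\xi_1,\dots,\xi_j$, take the function $\|y\|^2$. At each $\xi_i$ with $i<j$, lower its value to $a_i(\xi_i)-\|\xi_i-\xi_j\|/N$ if that is smaller. Let $a_j$ support the convex envelope of the resulting function at $\xi_j$, and extend $a_j$ by orthogonal projection. Properties 1 and 2 follow.

The modified function is lower semicontinuous and grows quadratically. Hence $a_j(\xi_j)$ is its average under a finitely supported probability measure $Q_j$ with mean $\xi_j$. Each atom of $Q_j$ is either *terminal*, with value $\|y\|^2$, or is assigned to an earlier index $i$.

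Place a unit mass at index $j$. For $i=j,j-1,\dots,1$, redistribute the mass $m_i$ held by index $i$ according to $Q_i$. Let $\delta_i$ be the mean distance from $\xi_i$ under $Q_i$. In the end all mass is terminal. Let $X$ have this final distribution, and put $\Sigma^2=\mathbb E\|X-\xi_j\|^2$. Since $\mathbb EX=\xi_j$, unrolling the definition gives
$$a_j(\xi_j)\ge\|\xi_j\|^2+\Sigma^2-\frac1N\sum_im_i\delta_i .$$

Move $i$ increases the second moment by at least $m_i\delta_i^2$. Following Paterson et al. (2009), consider also the spread, the mean distance between two independent draws. By Jensen's inequality, the move does not decrease the contribution of pairs with one moved point. Pairs with two moved points contribute at least $m_i^2\delta_i$, and they contributed nothing before. The final spread is at most $\sqrt2\,\Sigma$. Hölder's inequality therefore gives
$$\sum_im_i\delta_i\le\Big(\sum_im_i^2\delta_i\Big)^{1/3}\Big(\sum_im_i\delta_i^2\Big)^{1/3}W^{1/3}\le2N\Sigma .$$
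Since $\Sigma^2-2\Sigma\ge-1$, the first part of property 3 holds. The second part follows from the first by taking $y=\nabla a_j/2$ in property 1. ∎

Given finitely many $C^2$ functions $h_j$ and positive $C^2$ *widths* $\tau_j$, define their *soft maximum* by
$$S(x)=\min_{\nu\in\mathbb R}\Big\{\nu+\frac1{q+1}\sum_j\tau_jt_j^{q+1}\Big\},\qquad t_j=\Big(1+\frac{h_j-\nu}{\tau_j}\Big)_+ .$$
Below, $t_j$ is evaluated at the minimizing $\nu$, and $\pi_j=t_j^q$. Primes on functions of $x$ denote derivatives along a fixed unit vector.

**Proposition 6.** *The function $S$ is $C^2$, the $\pi_j$ sum to one, and the following statements hold.*

1. *We have $\max_jh_j\le S\le\max_j(h_j+\tau_j)$. Indices with $h_j+\tau_j<\max_ih_i$ at a point can be deleted without changing $S$ near that point. With a single index, $S=h+\tau/(q+1)$.*
2. *For some $\kappa_j\in[0,\pi_j]$, we have $S'=\sum_j(\pi_jh_j'+\kappa_j\tau_j')$ and*
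$$S''=\sum_j(\pi_jh_j''+\kappa_j\tau_j'')+\min_\omega\sum_j\frac{qt_j^{q-1}}{\tau_j}\big(h_j'+(1-t_j)\tau_j'-\omega\big)^2 .$$
3. *If all widths equal $q$, then $e^S\le e\sum_je^{h_j}$.*

*Proof.* The objective is convex in $\nu$, and its stationarity equation is $\sum_jt_j^q=1$. This equation has a unique solution, which is $C^1$ in $x$ by the implicit function theorem. Since $t_j\le1$, the solution satisfies $\nu\ge\max_jh_j$. This gives the lower bound in part 1, and it shows that $t_j=0$ for the indices to be deleted. The trial value $\nu=\max_j(h_j+\tau_j)$ gives the upper bound.

The envelope theorem gives the formula for $S'$, with $\kappa_j=\pi_j(1-qt_j/(q+1))$. In particular $S$ is $C^2$. The displayed expression, before minimizing over $\omega$, is the second derivative of the objective when $x$ moves along the unit vector and $\nu$ moves at speed $\omega$. Minimizing over $\omega$ gives $S''$.

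For part 3, the inequality $t_j^q\le e^{h_j-\nu}$ gives $e^\nu\le\sum_je^{h_j}$, and $S\le\nu+1$. ∎

Separating the cases $t_j\ge1/2$ and $t_j<1/2$ also gives
$$t_j^{q-1}\le2\pi_j+2^{1-q}. \tag{3}$$

**Lemma 5.** *Let $N^{-2}\le\gamma\le N^{-3/2}$ and $\|o\|\le1$. Suppose that pairs $(x_j,v_j)$, $j=1,\dots,W$, are presented in order, where $v_j$ is a unit vector orthogonal to $o$, to $x_1,\dots,x_j$, and to $v_1,\dots,v_{j-1}$. One can construct a $C^2$ function $u$ with the following properties.*

1. *The germ of $u$ at $x_j$ depends only on $o$ and the first $j$ pairs, and $u(x_j)\ge\gamma$.*
2. *Let $z=o+\gamma\sum_jv_j+z'$, where $z'$ is orthogonal to $o$ and to all $x_j$ and $v_j$. If $\|z\|^2\le2$, then $u(z)\le-3\gamma$.*
3. *We have $\nabla^2u\succeq2\gamma I$, and $u$ is $CN^5\log^2N$-conditioned.*
4. *We have $\|x\|^2-4\le u(x)\le C\langle x\rangle^2$ and $\|\nabla u(x)\|\le C\langle x\rangle$. For $\|x\|\ge20$, $u(x)$ equals $(1+\gamma)\|x\|^2$ plus a constant.*

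*Proof.* Put
$$\varrho=\gamma\sqrt W\le1,\qquad\sigma=N^{-5/2},\qquad r=\gamma/\sqrt N,\qquad\chi=1/\log N .$$
Call $j$ *near* if $\|x_j\|<20$. Apply Proposition 5 to the points $\xi_j=(x_j-o)/\varrho$ with $j$ near. For these $j$, define
$$\ell_j(x)=\gamma a_j\Big(\frac{x-o}\varrho\Big)-\frac{\gamma j}W-10\langle v_j,x\rangle,\qquad d_j(x)=\sqrt{\|x-x_j\|^2+r^2},$$
$$\tau_j=\frac\sigma8d_j^{1+\chi},\qquad h_j=\ell_j+\tau_j .$$
Add one more index, with $h_0=\|x\|^2-4$ and $\tau_0=1$. Let $S$ be the soft maximum, and set
$$u=S+\gamma\|x\|^2+3\gamma .$$

*Property 4.* Proposition 5 gives $\|\nabla\ell_j\|\le10+44/(\gamma W)\le11$ and $\ell_j(o)\le0$. For $\|x\|\ge20$ it follows that
$$h_j+\tau_j\le11(\|x\|+1)+\|x\|^2/10<h_0 .$$
So only index $0$ matters there. For $\|x\|\le20$ we have $e^{-5/2}\le d_j^\chi\le2$, and hence
$$c\sigma d_j\le\tau_j\le\sigma d_j/4,\qquad\|\nabla\tau_j\|\le1 .$$
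Property 4 now follows from Proposition 6.

*Property 1.* Since $\gamma/(\varrho N)=\sigma$ and $\gamma/W=\sigma r$, near indices $i<j$ satisfy
$$\ell_j(x_i)+\sigma(\|x_i-x_j\|+r)\le\ell_i(x_i).$$
Thus $h_j+\tau_j<h_i$ at $x_i$, and all later indices can be deleted there. Also $\ell_i(x_i)\ge-2\gamma$, which gives $u(x_i)\ge\gamma$. For queries that are not near, both claims hold because only index $0$ matters.

*Property 2.* The gradient of $a_j$ is orthogonal to $z'$, so
$$a_j\big((z-o)/\varrho\big)=a_j\Big(\gamma\sum_iv_i/\varrho\Big)\le1 .$$
Hence $h_j+\tau_j\le-9\gamma+12\sigma\le-8\gamma$ at $z$. Also $h_0+\tau_0\le-1\le-8\gamma$ there. Therefore $u(z)\le-8\gamma+2\gamma+3\gamma=-3\gamma$.

*Property 3.* It suffices to consider $\|x\|\le20$. We have
$$\nabla^2\tau_j=\frac{\sigma(1+\chi)}8d_j^{\chi-1}\Big(I-(1-\chi)\frac{(x-x_j)(x-x_j)^{\mathrm T}}{d_j^2}\Big).$$
Its eigenvalues lie between $c\chi\sigma/d_j$ and $C\sigma/d_j$. Let $\Gamma=\sum_{j\ge1}\pi_j/d_j$. Apply Proposition 6, using $\omega=0$ and (3) for the upper bound. This gives
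$$2\gamma+c\chi\sigma\Gamma\le u''\le Cq+\frac{Cq\Gamma}\sigma+\frac{CqW2^{-q}}{\sigma r}\le Cq\Big(1+\frac\Gamma\sigma\Big).$$
The ratio of the two sides is at most $Cq\big(1/\gamma+1/(\chi\sigma^2)\big)\le CN^5\log^2N$. ∎

From now on, $N$ is the largest integer with $C_2N^5\log^2N\le\mu$, where $C_2$ is a large absolute constant. Thus $N\ge c(\mu/\log^2\mu)^{1/5}$.

Call $F:\mathbb R^p\to[0,\infty)$ *admissible* if it is $\mu$-conditioned, has a minimizer of norm at most $2$, satisfies $F\le C_1\langle x\rangle^2$, and obeys
$$F\ge\|x\|^2/2,\qquad I\preceq\nabla^2F\preceq C_1I,\qquad\|\nabla F\|^2\le C_1F\qquad\text{for }\|x\|\ge20 .$$
Here $C_1$ is a large absolute constant, fixed before $C_2$. The function $\|x\|^2$ is admissible.

A *stage* consists of $N^4$ queries, split into $N$ consecutive blocks of length $W$. For each query we choose a unit vector $v_j$ orthogonal to all queries so far and to all vectors chosen earlier. After the last query we choose one more such vector, $v_+$. Put $\gamma=N^{-2}$ and
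$$z=\gamma\sum_jv_j+v_+ ,$$
so that $\|z\|^2=2$. Let $u_b$ be the function of Lemma 5 for block $b$, where $o$ is $\gamma$ times the sum of the vectors from the earlier blocks of the stage. Then $u_b(z)\le-3\gamma$ for every $b$.

Let $\psi(t)=\log(1+e^t)$, $L=2qN^3$, and $\zeta=N^{-3}$. Given an admissible $F$, define
$$f_b=\frac{\psi(Lu_b)}L\quad(b\le N),\qquad f_{N+1}(x)=1+\zeta^2F\Big(\frac{x-z}\zeta\Big).$$
Let $G=e^S$, where $S$ is the soft maximum, with all widths equal to $q$, of the functions
$$h_b=\log f_b-2q(b-1),\qquad b=1,\dots,N+1 .$$

**Lemma 6.** *The function $G$ is admissible, and its minimizer is $z+\zeta\arg\min F$. Its germ at a query of the stage depends neither on $F$ nor on later queries and choices.*

*Proof.* We use the elementary bounds
$$t_+\le\psi(t)\le\min\{e^t,1+t_+\},\qquad0<\psi''\le\frac{\psi'^2}\psi,\qquad\frac c{1+t_+}\le\frac{\psi'}\psi\le\frac C{1+t_+}.$$

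*The queries.* Every $f_b$ is at most $C\langle x\rangle^2$. At a query of block $b$, Lemma 5 gives
$$f_b\ge\max\{\gamma,\|x\|^2-4\}\ge\gamma\langle x\rangle^2/6 .$$
Since $e^q\ge N^{30}$, we have $h_{b'}+q<h_b$ there for every $b'>b$. Proposition 6 and Lemma 5 prove the assertion about germs.

*Growth.* For $\|x\|\ge20$, the same comparison deletes every $b>1$. Thus $G=e^{q/(q+1)}\psi(Lu_1)/L$ there, where $u_1$ is the quadratic in Lemma 5. The three inequalities required for $\|x\|\ge20$ follow by differentiation, using $1/2\le\psi'(t)\le1$ and $t\psi''(t)\le1$ for $t\ge0$. Part 3 of Proposition 6 gives $G\le C(1+C_1e^{-2q})\langle x\rangle^2$, with $C$ independent of $C_1$. This is at most $C_1\langle x\rangle^2$ when $C_1$ and $N$ are large.

*Near $z$.* If $\|x-z\|\le21\zeta$, then $u_b\le-3\gamma+C\zeta\le-2\gamma$ for every $b\le N$. Hence
$$h_b+q\le-4qN+q<-2qN\le h_{N+1}.$$
On this ball $G$ is therefore a positive constant times $f_{N+1}$. It is $\mu$-conditioned there, and it has the critical point $z+\zeta\arg\min F$, whose norm is at most $2$.

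*Away from $z$.* Let $\|x-z\|\ge20\zeta$, and write $\bar\mu=CN^5\log^2N$. We claim that for each $b$ there is a number $\lambda_b\ge c\gamma/\langle x\rangle^2$ with
$$\lambda_b\le\frac{f_b''}{f_b}\le\bar\mu\lambda_b,\qquad\|\nabla h_b\|^2\le\min\Big\{\bar\mu\lambda_b,\ \frac{CL^2}{\langle x\rangle^2}\Big\}. \tag{4}$$

For $b=N+1$, admissibility of $F$ gives (4) with $\lambda_b=1/f_{N+1}$.

For $b\le N$, put $k_b=L\psi'(Lu_b)/\psi(Lu_b)$. Property 4 of Lemma 5 gives $c/\langle x\rangle^2\le k_b\le CL/\langle x\rangle^2$. Moreover,
$$\|\nabla h_b\|^2=k_b^2\|\nabla u_b\|^2\le CLk_b,\qquad k_bu_b''\le\frac{f_b''}{f_b}\le k_bu_b''+\|\nabla h_b\|^2 .$$
Take $\lambda_b=k_b\lambda_{\min}(\nabla^2u_b)$, which is at least $2\gamma k_b$. Then (4) follows from property 3 of Lemma 5 and $L/\gamma=2qN^5$.

Now $G''/G=S''+S'^2$ and $h_b''=f_b''/f_b-h_b'^2$. Proposition 6 therefore gives
$$\frac{G''}G=\sum_b\pi_b\frac{f_b''}{f_b}+\min_\omega\sum_bt_b^{q-1}(h_b'-\omega)^2-\min_\omega\sum_b\pi_b(h_b'-\omega)^2 .$$
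Let $\bar\lambda=\sum_b\pi_b\lambda_b$. Since $t_b^{q-1}\ge\pi_b$, the right side is at least $\bar\lambda$. By (3) and (4), it is at most
$$3\bar\mu\bar\lambda+\frac{CNL^22^{-q}}{\langle x\rangle^2}\le(3\bar\mu+1)\bar\lambda\le\mu\bar\lambda .$$
So $G$ is $\mu$-conditioned everywhere, and its critical point is its minimizer. ∎

**Proof of Theorem 2.** By scaling we may take $R=2$. Let
$$m=\left\lceil\frac{\log(1/(2\varepsilon))}{3\log N}\right\rceil ,$$
so that $\zeta^{m-1}>2\varepsilon$. Suppose that the algorithm makes fewer than $mN^4$ queries. Count its output as one more query, and pad the sequence to length $mN^4$.

We play $m$ stages. If stage $i$ sees a point as $x$ and ends with the vector $z_i$, then stage $i+1$ sees that point as $(x-z_i)/\zeta$. Choose every new unit vector within the first $s$ coordinates, orthogonal to all original queries so far and to all earlier vectors. It is then orthogonal to the transformed queries as well. Such a choice is possible because $s\ge3mN^4$.

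Let $F_{m+1}=\|x\|^2$, and let $F_i$ be the function $G$ of stage $i$ built from $F_{i+1}$. By Lemma 6, $f=F_1$ is admissible. Its germ at each query is determined when that query is made, so the adversary's answers are consistent with $f$.

The minimizer is $x^\star=\sum_i\zeta^{i-1}z_i$, which is $s$-sparse and has norm at most $2$. The last vector $v_+$ is orthogonal to the output, while $\langle v_+,x^\star\rangle=\zeta^{m-1}>\varepsilon R$. Finally,
$$mN^4\ge c\,\frac{\mu^{4/5}\log(1/\varepsilon)}{\log^{13/5}\mu}.$$
∎

**Proof of Theorem 3(b).** Take $R=2$. Against an algorithm with fewer than $W$ queries, play a single block with $o=0$ and $\gamma=N^{-3/2}$, again counting the output as a query. The vectors $v_j$ exist because $p\ge2W$. Let $f=u$, which is $\mu$-conditioned.

Property 2 of Lemma 5, with $z'=0$, gives $\min f\le-3\gamma$. Property 4 then gives $\|x^\star\|\le2$ and $V\le C$. By property 1, the value at the output exceeds the minimum by at least $4\gamma\ge4\mu^{-3/10}$. The output is therefore not an $\varepsilon$-solution when $\varepsilon\le c\mu^{-3/10}$. Since $W\ge c\mu^{3/5}/\log^{6/5}\mu$, the theorem follows. ∎
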